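# A SHORT PROOF OF CONVERGENCE FOR LEARNING IN RECURRENT NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the convergence theorem for recurrent back-propagation stated by Kuan, Hornik and White. The data are bounded and near epoch dependent on a mixing process, the recurrence is a contraction, the expected gradient converges, and the learning rates are square summable but not summable. The weights are kept in a compact, Clarke regular set by nearest-point projection. The proof replaces the weight update by a polynomial in finitely many recent observations and weights, so that probability is needed only for monomials in the data. One continuous derivative suffices in place of two. For an arbitrary compact weight set, the same conclusions hold with a differential inclusion in place of the limiting differential equation.

## 1. INTRODUCTION

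Recurrent networks, such as those of Jordan (1986) and Elman (1988), carry an internal state from one period to the next. They can be trained on line by propagating the derivative of this state forward in time (Williams and Zipser, 1989). Because the weights change while the network runs, each update depends on all earlier weights as well as on all earlier data.

Kuan, Hornik and White (1990, Theorem 3.2) (KHW) state that, for contractive networks with bounded, near epoch dependent data, the weights nevertheless follow an ordinary differential equation (ODE) asymptotically. They converge to its stable equilibria if they return infinitely often to a compact part of the domain of attraction. KHW take this theorem from Kuan and White (1990); see also Kuan and White (1994) and Kuan, Hornik and White (1994). It rests on the stochastic approximation theory of Kushner and Clark (1978) (KC), whose conditions are verified using the mixingale theory of McLeish (1975).

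Later analyses of the algorithm work under different hypotheses. Massé and Ollivier (2020) prove local convergence by comparing trajectories over growing time intervals. Lam, Sirignano and Spiliopoulos (2025) treat Markov data by means of geometric ergodicity, second derivative recursions and a Poisson equation.

This paper proves the KHW theorem directly from two lemmas. The first is deterministic and says that the update is uniformly close to a polynomial in the last few observations and weights. The second is a law of large numbers for polynomials in the data, and does not involve the network. We need no dependence estimates for the network's state or gradient, no maximal inequality or mixingale convergence theorem, no law of large numbers uniform in the weights, and no theorem of stochastic approximation. The main outside tools are the Weierstrass and Arzelà–Ascoli theorems.

The ingredients have precedents. The ODE method is due to Ljung (1977) and KC, and our final step is KC's excursion argument. Polynomial approximation of systems with fading memory goes back at least to Boyd and Chua (1985). The mixing estimates are those of Ibragimov (1962) and McLeish (1975), and dyadic splitting of conditional expectations is familiar from Peligrad and Utev (2005). Averaging over windows of fixed learning time is the "asymptotic rate of change" condition of Kushner and Yin (2003); see also Liu, Chen and Zhang (2025). For the treatment of projections by normal cones, see Cornet (1983), Davis et al. (2020), Hauswirth, Bolognani and Dörfler (2021), and Borowski and Miasojedow (2025). Our contribution is to put the polynomial approximation first, after which only elementary forms of the other ideas are needed.

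KHW do not specify their projection. Following KC (Chapter 5), we use a nearest point, and our regularity condition on the weight set includes the constraint sets treated there. Section 4 shows that the ODE statement can fail without such a condition.

## 2. HEURISTICS AND THE LEARNING RECURSIONS

Let $Z_t=(Y_t,X_t^T)^T\in\mathbb R^{v+1}$ collect the target and inputs in period $t$. A network with weights $\theta\in\mathbb R^s$ and state $r\in\mathbb R^p$ responds to an observation $z$ by making an error $u(z,r,\theta)$ and moving to the state $\rho(z,r,\theta)$. Subscripts $r$ and $\theta$ denote Jacobians. We write $|\cdot|$ for the Euclidean norm and the associated operator norm.

Any sequence $w_t=(z_t,\theta_t)$, together with an initial state $r_0$ and an $s\times p$ matrix $\Delta_0$, generates a *run*:

$$
\begin{aligned}
r_{t+1}&=\rho(z_t,r_t,\theta_t),\\
\Delta_{t+1}&=\rho_\theta(z_t,r_t,\theta_t)^T+\Delta_t\,\rho_r(z_t,r_t,\theta_t)^T,\\
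H_t&=-\big[u_\theta(z_t,r_t,\theta_t)^T+\Delta_t\,u_r(z_t,r_t,\theta_t)^T\big]\,u(z_t,r_t,\theta_t).
\end{aligned}\tag{2.1}
$$

Two runs matter. The *frozen run* has $w_t=(Z_t,\theta)$ with $\theta$ fixed, $r_0=R_0$ and $\Delta_0=0$. Its output, written $H_t(\theta)$, is minus the gradient of half the squared error in period $t$. The *learning run* has $w_t=(Z_t,\hat\theta_t)$, initial values $\hat R_0,\hat\Delta_0$, and output $\hat H_t$, where

$$\hat\theta_{t+1}=\pi(\hat\theta_t+\eta_t\hat H_t).\tag{2.2}$$

Here $\eta_t$ is the learning rate and $\pi$ is the projection onto the weight set $\Theta$. This is recurrent back-propagation.

The idea of the proof is as follows. Contraction makes every run forget its distant past, so a single polynomial $Q(w_{t-m},\dots,w_t)$ approximates the output of all runs. Over a short stretch of learning time the weights stay near some point $x$. Both $\hat H_t$ and $H_t(x)$ are then close to the same polynomial in the data alone. The time average of this polynomial is close to its expectation, so the average of $\hat H_t$ is close to $EH_t(x)$.

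## 3. MAIN RESULTS

Let $\{V_t:t\in\mathbb Z\}$ be a process on a complete probability space $(\Omega,\mathcal F,P)$. Let $\mathcal F_i^j$ be the $\sigma$-field generated by $V_i,\dots,V_j$, and put $\mathcal F^j=\mathcal F_{-\infty}^j$. The mixing coefficients $\alpha_n$ and $\phi_n$ are the smallest constants such that

$$|P(S\cap S')-P(S)P(S')|\le\min\{\alpha_n,\ \phi_nP(S)\}$$

for all $i$, $S\in\mathcal F^i$ and $S'\in\mathcal F_{i+n}^\infty$. Near epoch dependence is measured by

$$\upsilon_n=\sup_t\|Z_t-E(Z_t\mid\mathcal F_{t-n}^{t+n})\|_2 .$$

A sequence has *size* $-a$ if it is $O(n^{-b})$ for some $b>a$.

The first condition concerns the data.

**ASSUMPTION A.1:** Each $Z_t$ is $\mathcal F^t$-measurable and lies in a fixed compact cube $K_z$. The sequence $\upsilon_n$ has size $-1/2$. Either $\phi_n$ has size $-1/2$ or $\alpha_n$ has size $-1$. ♦

The next two concern the network. Let $K_r$ and $\Theta$ be compact, and let $D=D_z\times D_r\times D_\theta$ contain $K_z\times K_r\times\Theta$.

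**ASSUMPTION A.2:** $u:D\to\mathbb R$ is continuously differentiable. ♦

**ASSUMPTION A.3:** $\rho:D\to K_r$ is continuously differentiable. For some $c_0\in(0,1)$,

$$|\rho(z,r,\theta)-\rho(z,r',\theta)|\le c_0|r-r'|$$

for all $z\in K_z$, $r,r'\in K_r$ and $\theta\in\Theta$. ♦

KHW require two derivatives. If $D$ is not open, we understand differentiability to mean that the functions extend to $C^1$ functions on an open set and that $D_r$ lies in the closure of its interior. Without such a convention, $\rho$ need not determine the matrix $\rho_r$ used in (2.1).

The last two conditions concern the algorithm and its mean direction.

**ASSUMPTION A.4:** (i) The weights obey (2.2), where $\pi(y)$ is any point of $\Theta$ nearest to $y$. The initial values satisfy $\hat\theta_0\in\Theta$, $R_0,\hat R_0\in K_r$ and $\hat\Delta_0\in K_\Delta$, with $K_\Delta$ compact.

(ii) The constants $\eta_t>0$ satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. ♦

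**ASSUMPTION A.5:** $\bar h(\theta)=\lim_{t\to\infty}EH_t(\theta)$ exists for each $\theta\in\Theta$. ♦

To describe the effect of the projection, call $c(y-x)$ a *normal at* $x$ if $c\ge0$ and $x$ is a point of $\Theta$ nearest to $y$. Let $N(x)$ be the closed convex cone generated by all limits of normals at points tending to $x$.

**DEFINITION 3.1:** $\Theta$ is (Clarke) *regular* if, for each $x\in\Theta$ and $\zeta\in N(x)$, we have $\zeta^T(y-x)\le o(|y-x|)$ as $y\to x$ in $\Theta$. ♦

Closed convex sets are regular. So are sets given by finitely many $C^1$ inequalities, provided that at each point no nontrivial nonnegative combination of the active gradients vanishes (Rockafellar and Wets, 1998, Theorems 6.9 and 6.14). This covers KC's case of linearly independent active gradients.

The limiting ODE and the associated differential inclusion are

$$\dot\theta=\bar\pi[\bar h(\theta)]\equiv\lim_{\sigma\downarrow0}\frac{\pi(\theta+\sigma\bar h(\theta))-\theta}{\sigma},\tag{3.1}$$

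$$\bar h(\theta)-\dot\theta\in N(\theta).\tag{3.2}$$

Solutions are locally absolutely continuous paths in $\Theta$ that satisfy the relation almost everywhere. They need not be unique.

Convergence to a set means that the distance to it tends to zero. A nonempty set $A\subset\Theta$ is *asymptotically stable* if, for each $\varepsilon>0$, there is $\delta>0$ such that every solution starting within $\delta$ of $A$ stays within $\varepsilon$ of $A$ and converges to $A$.

Let $\Theta^*$ be the set of asymptotically stable equilibria. Its *domain of attraction* $d(\Theta^*)$ consists of the points from which every solution converges to some asymptotically stable subset of $\Theta^*$. This covers both usual meanings of the term: the union of the domains of the individual equilibria, and the domain of $\Theta^*$ when it is asymptotically stable as a set.

Finally, put $\tau_t=\sum_{i<t}\eta_i$. Let $\hat\theta(\cdot)$ be the piecewise linear path with $\hat\theta(\tau_t)=\hat\theta_t$, extended by $\hat\theta(\tau)=\hat\theta_0$ for $\tau\le0$.

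**THEOREM 3.2:** Let Assumptions A.1–A.5 hold and let $\Theta$ be regular. There is a null set $\Omega_0$, depending only on $\{Z_t\}$ and $\{\eta_t\}$, outside which the following hold.

(a) The shifts $\hat\theta(a+\cdot)$, $a\ge0$, are uniformly bounded and equicontinuous. Every sequence $a_k\to\infty$, in particular $a_k=\tau_k$, has a subsequence along which they converge uniformly on bounded intervals to a solution of (3.1).

(b) If $\Theta\subset d(\Theta^*)$, then $\hat\theta_t\to\Theta^*$.

(c) If $\hat\theta_t$ enters a compact subset of $d(\Theta^*)$ infinitely often, then $\hat\theta_t\to\Theta^*$.

(d) If, in case (b) or (c), $\Theta^*$ is finite, then $\hat\theta_t$ converges to a point of $\Theta^*$, which may depend on the realization.

If $\Theta$ is merely compact, (a)–(d) hold with (3.2) in place of (3.1), both in (a) and in the definitions of $\Theta^*$ and $d(\Theta^*)$. ♦

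The first lemma removes the recurrence. In it, "all runs" means all runs with $w_t\in K_z\times\Theta$, $r_0\in K_r$ and $\Delta_0\in K_\Delta\cup\{0\}$. Throughout, $C$ is a constant that may change from line to line.

**LEMMA 3.3:** Under A.2 and A.3, there is $M>0$ with $|H_t|\le M$ for all runs and all $t$. For each $\varepsilon>0$, there are an integer $m$ and an $\mathbb R^s$-valued polynomial $Q$ such that, for all runs and all $t\ge m$,

$$|H_t-Q(w_{t-m},\dots,w_t)|\le\varepsilon .$$

**PROOF:** Put $J_t=\rho_r(z_t,r_t,\theta_t)^T$. With the $w$'s held fixed, the map $r_j\mapsto r_t$ has Jacobian $(J_j\cdots J_{t-1})^T$. Its first step lands in $K_r$ and has bounded derivative, and each later step contracts by $c_0$. Hence

$$|J_j\cdots J_{t-1}|\le Cc_0^{\,t-j}.$$

(If $r_j$ is on the boundary of $D_r$, pass to the limit from the interior.) Solving (2.1) gives

$$\Delta_t=\Delta_0J_0\cdots J_{t-1}+\sum_{j<t}\rho_\theta(z_j,r_j,\theta_j)^TJ_{j+1}\cdots J_{t-1}.$$

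Thus $\Delta_t$ and $H_t$ are uniformly bounded. Moreover, keeping only the terms with $j\ge t-k$ changes $\Delta_t$, and hence $H_t$, by at most $Cc_0^k$. For a large fixed $k$ and all $t\ge k$, therefore, $H_t$ is within $\varepsilon/3$ of $f(r_{t-k},w_{t-k},\dots,w_t)$, where $f$ is continuous on the compact set $K_r\times(K_z\times\Theta)^{k+1}$.

Now restart the state recursion at time $t-m$, with $m>k$, from a point of $K_r$ chosen once and for all. This changes $r_{t-k}$ by at most $c_0^{m-k}\operatorname{diam}K_r$. By uniform continuity, it changes $f$ by at most $\varepsilon/3$ if $m$ is large. What remains is a continuous function of $(w_{t-m},\dots,w_t)$ on a compact set. The Weierstrass theorem approximates it within $\varepsilon/3$ by a polynomial. ♦

The second lemma contains all of the probability. Write $I(a,\sigma)=\{t:a\le\tau_t<a+\sigma\}$. Since $\eta_t\to0$, the total weight $\sum_{t\in I(a,\sigma)}\eta_t$ tends to $\sigma$ as $a\to\infty$.

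**LEMMA 3.4:** Under A.1 and A.4(ii), there is a null set $\Omega_0$ outside which, for every $m$, every polynomial $Q_t=Q(Z_{t-m},\dots,Z_t)$ and every $\sigma>0$,

$$\sum_{t\in I(a,\sigma)}\eta_t(Q_t-EQ_t)\to0\qquad\text{as }a\to\infty .$$

**PROOF:** There are countably many monomials, so by linearity it suffices to treat one. Put $\xi_t=Q_t-EQ_t$ for $t\ge m$, and $\xi_t=0$ otherwise.

*Prediction bound.* In $Q_t$, replace each $Z_j$ by $E(Z_j\mid\mathcal F_{j-n}^{j+n})\in K_z$. Subtract the mean and call the result $U$. Since $Q$ is Lipschitz on $K_z^{m+1}$, we have $\|\xi_t-U\|_2\le C\upsilon_n$. Also, $U$ is $\mathcal F_{t-m-n}^\infty$-measurable and is bounded by a constant $c$ independent of $t$ and $n$.

For $S\in\mathcal F^{t-m-2n}$,

$$|E(U1_S)|=\Big|\int_{-c}^{c}\big[P(S\cap\{U>y\})-P(S)P(U>y)\big]dy\Big|\le2c\min\{\alpha_n,\phi_nP(S)\}.$$

Hence $W=E(U\mid\mathcal F^{t-m-2n})$ satisfies $|W|\le2c\phi_n$ almost surely. Taking $S=\{W>0\}$ and $S=\{W<0\}$ also gives $EW^2\le cE|W|\le4c^2\alpha_n$. It follows that

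$$\|E(\xi_t\mid\mathcal F^{t-m-2n})\|_2\le C\big(\upsilon_n+\min\{\phi_n,\alpha_n^{1/2}\}\big).$$

The left side is bounded and does not increase with the lag. So by A.1 there is $b>1/2$ such that

$$\|E(\xi_t\mid\mathcal F^{t+1-n})\|_2\le Cn^{-b}\qquad\text{for all }t\ge0,\ n\ge1 .$$

*Variance bound.* Since $\xi_t$ is $\mathcal F^t$-measurable, $\xi_t=\sum_{j\ge0}\xi_{t,j}$ in $L_2$, where

$$\xi_{t,j}=E(\xi_t\mid\mathcal F^{t+1-2^j})-E(\xi_t\mid\mathcal F^{t+1-2^{j+1}}),\qquad\|\xi_{t,j}\|_2\le C2^{-jb}.$$

If $t'\le t-2^j$, then $\xi_{t',j}$ is $\mathcal F^{t+1-2^{j+1}}$-measurable and hence orthogonal to $\xi_{t,j}$. For each $j$, split a finite set $I$ into its $2^j$ residue classes modulo $2^j$. Orthogonality within classes and the Cauchy–Schwarz inequality across classes give

$$\Big\|\sum_{t\in I}\eta_t\xi_t\Big\|_2\le\sum_{j\ge0}C2^{j/2}2^{-jb}\Big(\sum_{t\in I}\eta_t^2\Big)^{1/2}\le C\Big(\sum_{t\in I}\eta_t^2\Big)^{1/2}.$$

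*Blocks.* For $\delta=1,\frac12,\frac13,\dots$, we obtain

$$E\sum_{k\ge0}\Big(\sum_{t\in I(k\delta,\delta)}\eta_t\xi_t\Big)^2\le C\sum_t\eta_t^2<\infty .$$

So, almost surely, the block sums tend to zero as $k\to\infty$, for each of these $\delta$. The window $I(a,\sigma)$ consists of at most $\sigma/\delta$ whole blocks and a remainder of weight at most $2\delta+o(1)$. Since $\xi_t$ is bounded,

$$\limsup_{a\to\infty}\Big|\sum_{t\in I(a,\sigma)}\eta_t\xi_t\Big|\le C\delta .$$

Let $\delta\to0$. ♦

**PROOF OF THEOREM 3.2:** Fix a realization outside $\Omega_0$.

*Step 1: Compactness.* Write (2.2) as

$$\hat\theta_{t+1}-\hat\theta_t=\eta_t(\hat H_t-\zeta_t).\tag{3.3}$$

Then $\zeta_t$ is a normal at $\hat\theta_{t+1}$. Because $\hat\theta_t\in\Theta$, the projection moves its argument by at most $\eta_t|\hat H_t|$, so $|\zeta_t|\le M$. Thus $\hat\theta(\cdot)$ is bounded and $2M$-Lipschitz. By the Arzelà–Ascoli theorem, any sequence $a_k\to\infty$ has a subsequence along which $\hat\theta(a_k+\cdot)$ converges, uniformly on bounded intervals, to a Lipschitz path $\theta(\cdot)$. This path lies in $\Theta$, because $\eta_t\to0$, and it is differentiable almost everywhere.

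*Step 2: The inclusion.* Let $\tau$ be a point of differentiability, put $x=\theta(\tau)$, and fix $\varepsilon>0$. Take $m$ and $Q$ from Lemma 3.3, and put

$$Q_t=Q\big((Z_{t-m},x),\dots,(Z_t,x)\big).$$

Lemma 3.3 for the frozen run, together with A.5, gives $|EQ_t-\bar h(x)|\le\varepsilon+o(1)$.

Choose $\delta>0$ so that, whenever $t\ge m$ and $\hat\theta_{t-m},\dots,\hat\theta_{t+1}$ all lie within $\delta$ of $x$,

$$|\hat H_t-Q_t|\le2\varepsilon,\qquad\operatorname{dist}(\zeta_t,N(x))\le\varepsilon.\tag{3.4}$$

The first bound can be arranged by Lemma 3.3 for the learning run and the uniform continuity of $Q$. The second can be arranged because any bounded sequence of normals at points tending to $x$ has all its cluster points in $N(x)$.

Let $0<\sigma<\delta/(2M)$. By the Lipschitz bound, (3.4) holds throughout $I_k=I(a_k+\tau,\sigma)$ when $k$ is large. Sum (3.3) over $I_k$. The left side tends to $\theta(\tau+\sigma)-\theta(\tau)$. On the right, write

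$$\hat H_t-\bar h(x)=(\hat H_t-Q_t)+(Q_t-EQ_t)+(EQ_t-\bar h(x)).$$

By Lemma 3.4, $\sum_{I_k}\eta_t\hat H_t$ is within $3\varepsilon\sigma+o(1)$ of $\sigma\bar h(x)$. Since $N(x)$ is a convex cone, $\sum_{I_k}\eta_t\zeta_t$ is within $\varepsilon\sigma+o(1)$ of $N(x)$. Therefore

$$\operatorname{dist}\Big(\bar h(x)-\frac{\theta(\tau+\sigma)-\theta(\tau)}{\sigma},\ N(x)\Big)\le4\varepsilon .$$

Letting $\sigma\to0$ and then $\varepsilon\to0$ proves (3.2) at $\tau$.

*Step 3: The ODE.* This is the only step that uses regularity. Abbreviate $h=\bar h(x)$, $\dot\theta=\dot\theta(\tau)$ and $\zeta=h-\dot\theta\in N(x)$, and put

$$\psi_\sigma=[\pi(x+\sigma h)-x]/\sigma .$$

As in Step 1, $|\psi_\sigma|\le2|h|$. Definition 3.1 with $y=\theta(\tau\pm\sigma)$ gives $\zeta^T\dot\theta=0$. With $y=x+\sigma\psi_\sigma$, it gives $\zeta^T\psi_\sigma\le o(1)$ as $\sigma\downarrow0$.

The point $\pi(x+\sigma h)$ is at least as near to $x+\sigma h$ as $\theta(\tau+\sigma)$ is, so $|h-\psi_\sigma|\le|\zeta|+o(1)$. Expanding $h-\psi_\sigma=\zeta+(\dot\theta-\psi_\sigma)$ now yields

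$$|\dot\theta-\psi_\sigma|^2=|h-\psi_\sigma|^2-|\zeta|^2+2\zeta^T\psi_\sigma\le o(1).$$

Thus the limit in (3.1) exists at $x$ and equals $\dot\theta$. This proves (a).

*Step 4: Convergence.* This step uses only (a), so it applies equally to (3.1) and (3.2). In case (b) or (c), $\{\hat\theta_t\}$ has a cluster point in $d(\Theta^*)$. By (a), some sequence of shifts converges to a solution starting at that point. This solution converges to an asymptotically stable set $A\subset\Theta^*$. Hence $g(\tau)=\operatorname{dist}(\hat\theta(\tau),A)$ satisfies $\liminf_{\tau\to\infty}g(\tau)=0$.

Suppose that $\limsup_{\tau\to\infty}g(\tau)>2\varepsilon>0$, and take $\delta<\varepsilon$ as in the definition of asymptotic stability. By continuity there are intervals $[a_k,b_k]$, with $a_k\to\infty$, such that

$$g(a_k)=\delta,\qquad g(b_k)=2\varepsilon,\qquad g\ge\delta\ \text{ on }[a_k,b_k].$$

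Along a subsequence, $\hat\theta(a_k+\cdot)$ converges to a solution starting at distance $\delta$ from $A$. That solution stays within $\varepsilon$ of $A$, and its distance from $A$ is less than $\delta$ at some time $T>0$. For large $k$ we therefore have $g<2\varepsilon$ on $[a_k,a_k+T]$, so $a_k+T<b_k$. But we also have $g(a_k+T)<\delta$, a contradiction.

Hence $\hat\theta_t\to A\subset\Theta^*$, which proves (b) and (c). Since $|\hat\theta_{t+1}-\hat\theta_t|\to0$, a sequence converging to a finite $\Theta^*$ must converge to one of its points. This proves (d). ♦

For completeness, we recover KHW's application to networks with one hidden layer. Let $z=(y,x^T)^T$, let $\theta$ collect $\alpha$ and $\beta_j,\gamma_j,\delta_j$ for $j=1,\dots,q$, and put

$$A_j=G(x^T\gamma_j+r^T\delta_j),\qquad o=F\Big(\alpha+\sum_j\beta_jA_j\Big),\qquad u=y-o .$$

The Jordan net has $\rho=o$, and the Elman net has $\rho=(A_1,\dots,A_q)^T$.

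**ASSUMPTION B.2:** $F:\mathbb R\to\mathbb R$ and $G:\mathbb R\to[0,1]$ are continuously differentiable. ♦

Let $K_F=\{\alpha+\sum_j\beta_ja_j:a\in[0,1]^q,\ \theta\in\Theta\}$ and $c_F=\max_{K_F}|F'|$. Take $K_r$ to be the convex hull of $F(K_F)$ for the Jordan net, and $[0,1]^q$ for the Elman net. Let $c_G$ be the maximum of $|G'(x^T\gamma_j+r^T\delta_j)|$ over $j$ and $K_z\times K_r\times\Theta$.

**ASSUMPTION B.3:** For the Jordan net, $\max_\Theta c_Fc_G\sum_j|\beta_j\delta_j|<1$. For the Elman net, $\max_\Theta c_G(\sum_j|\delta_j|^2)^{1/2}<1$. ♦

With $D=K_z\times\mathbb R^p\times\Theta$, the map $\rho$ takes values in $K_r$. By the chain rule, the relevant quantity in B.3 bounds $|\rho_r|$ on $K_z\times K_r\times\Theta$. Since $K_r$ is convex, A.2 and A.3 hold.

**COROLLARY 3.5:** For Jordan and Elman nets, Theorem 3.2 holds with B.2 and B.3 in place of A.2 and A.3. ♦

The natural Jordan weight set $\{\sum_j|\beta_j\delta_j|\le c,\ |\theta|\le c'\}$, with $c,c'>0$, is in general not convex, but it is regular. It is defined by the smooth inequalities $\sum_j\pm\beta_j\delta_j\le c$ and $|\theta|^2\le c'^2$, and every active gradient has positive inner product with $\theta$.

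## 4. SUMMARY AND CONCLUDING REMARKS

The proof separates the network from the data. Contraction and smoothness enter only through Lemma 3.3, and the dependence conditions enter only through Lemma 3.4. The argument is local at a single weight vector, so we never had to show that $\bar h$ is continuous or that the limit in A.5 is uniform.

We made two points precise that KHW leave implicit: the weight set and the domain of attraction. The following deterministic examples, both with $\rho\equiv0$, show why.

First, the ODE statement fails for general compact sets. Take

$$\Theta=([0,2]\times\{0\})\cup(\{0\}\times[0,1]),\qquad\theta=(a,b),\qquad u=(a^2-2b+4)^{1/2},$$

so that $\bar h(\theta)=(-a,1)$. With $\eta_t=1/(t+2)$ and $\hat\theta_0=(2,0)$, induction gives $\hat\theta_t=(2/(t+1),0)$. Every limit of the shifts is the constant path at the origin, whereas $\bar\pi[\bar h(0)]=(0,1)$. This path solves (3.2) but not (3.1).

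Second, when $\Theta^*$ is infinite, (c) fails if $d(\Theta^*)$ is enlarged to all points whose solutions merely approach $\Theta^*$. Take $\Theta=[-1,1]$ and $u=(2L(\theta)-2y\theta+9)^{1/2}$, where $L(\theta)=\theta^6\sin(1/\theta)$ for $\theta>0$ and $L(\theta)=0$ otherwise. Let $x_t\in[-1,0]$ hit both endpoints infinitely often, with $Y_t\equiv(x_{t+1}-x_t)/\eta_t\to0$ and $|Y_t|\le1$. Starting from $\hat\theta_0=x_0$, we have $\hat\theta_t=x_t$ and $\bar h=-L'$. The set $\Theta^*\subset(0,1]$ accumulates at the equilibrium $0$, so the enlarged domain contains $0$. The weights visit $0$ infinitely often, yet they do not converge to $\Theta^*$.

## REFERENCES

Borowski, M. and B. Miasojedow (2025): "Convergence of Projected Stochastic Approximation Algorithm," arXiv:2501.08256.

Boyd, S. and L.O. Chua (1985): "Fading Memory and the Problem of Approximating Nonlinear Operators with Volterra Series," *IEEE Transactions on Circuits and Systems* 32, 1150-1161.

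Cornet, B. (1983): "Existence of Slow Solutions for a Class of Differential Inclusions," *Journal of Mathematical Analysis and Applications* 96, 130-147.

Davis, D., D. Drusvyatskiy, S. Kakade and J.D. Lee (2020): "Stochastic Subgradient Method Converges on Tame Functions," *Foundations of Computational Mathematics* 20, 119-154.

Elman, J.L. (1988): "Finding Structure in Time," CRL Report 8801, University of California, San Diego.

Hauswirth, A., S. Bolognani and F. Dörfler (2021): "Projected Dynamical Systems on Irregular, Non-Euclidean Domains for Nonlinear Optimization," *SIAM Journal on Control and Optimization* 59, 635-668.

Ibragimov, I.A. (1962): "Some Limit Theorems for Stationary Processes," *Theory of Probability and Its Applications* 7, 349-382.

Jordan, M. (1986): "Serial Order: A Parallel Distributed Processing Approach," ICS Report 8604, University of California, San Diego.

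Kuan, C.-M., K. Hornik and H. White (1990): "Some Convergence Results for Learning in Recurrent Neural Networks," working paper.

Kuan, C.-M., K. Hornik and H. White (1994): "A Convergence Result for Learning in Recurrent Neural Networks," *Neural Computation* 6, 420-440.

Kuan, C.-M. and H. White (1990): "Convergence to Learning Equilibria with Misspecified Nonlinear Dynamic Models," Department of Economics Discussion Paper, University of California, San Diego.

Kuan, C.-M. and H. White (1994): "Adaptive Learning with Nonlinear Dynamics Driven by Dependent Processes," *Econometrica* 62, 1087-1114.

Kushner, H.J. and D.S. Clark (1978): *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. New York: Springer.

Kushner, H.J. and G.G. Yin (2003): *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. New York: Springer.

Lam, S.C.-H., J. Sirignano and K. Spiliopoulos (2025): "Convergence Analysis of Real-time Recurrent Learning (RTRL) for a Class of Recurrent Neural Networks," arXiv:2501.08040.

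Liu, S.D., S. Chen and S. Zhang (2025): "The ODE Method for Stochastic Approximation and Reinforcement Learning with Markovian Noise," *Journal of Machine Learning Research* 26.

Ljung, L. (1977): "Analysis of Recursive Stochastic Algorithms," *IEEE Transactions on Automatic Control* 22, 551-575.

Massé, P.-Y. and Y. Ollivier (2020): "Convergence of Online Adaptive and Recurrent Optimization Algorithms," arXiv:2005.05645.

McLeish, D.L. (1975): "A Maximal Inequality and Dependent Strong Laws," *Annals of Probability* 3, 829-839.

Peligrad, M. and S. Utev (2005): "A New Maximal Inequality and Invariance Principle for Stationary Sequences," *Annals of Probability* 33, 798-815.

Rockafellar, R.T. and R.J.-B. Wets (1998): *Variational Analysis*. Berlin: Springer.

Williams, R.J. and D. Zipser (1989): "A Learning Algorithm for Continually Running Fully Recurrent Neural Networks," *Neural Computation* 1, 270-280.
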